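# Identification of Factor Models with Unrestricted Autoregressive Idiosyncratic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider factor models for a $p$-dimensional time series whose idiosyncratic component is a stable vector autoregression of order $d\ge1$, uncorrelated with the $K$ factors at all leads and lags. When such errors are strongly correlated, the eigenvalue gap that usually defines the factors is lost. We show that the dynamics of the errors can take its place. If $p\ge 2K+1$, then for every full-rank loading matrix, every nonsingular innovation covariance and almost every choice of transition matrices, the autocovariances of the data determine the decomposition, whatever the dynamics of the factors. Uniqueness holds among all models with at most $K$ factors and $2d-1$ lags, and needs no sparsity. Neither $2K+1$ nor $2d-1$ can be improved. With autoregressive factors and $d$ fitted lags, as many as $p-1$ factors are generically identified. We give error bounds for two estimators, one for fixed $p$ and one for large Gaussian panels with a single, sparse transition matrix. The second bound does not involve the largest eigenvalue of the idiosyncratic covariance.

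## 1. Introduction.

A factor model splits a panel of variables into a common component, driven by a few latent factors, and an idiosyncratic component. Since neither is observed, some assumption must say which is which. In *exact* factor models the idiosyncratic coordinates are mutually uncorrelated, and the row deletion condition of Anderson and Rubin (1956) identifies $K$ factors from $p\ge 2K+1$ variables. *Approximate* factor models (Chamberlain and Rothschild, 1983; Bai and Ng, 2002) take the form

$$X_t=\Lambda f_t+u_t, \tag{1}$$

with correlated coordinates in $u_t$. They are identified as $p\to\infty$, because the eigenvalues contributed by $\Lambda f_t$ diverge and those contributed by $u_t$ do not.

Lin and Michailidis (2019) propose to accommodate *strongly* correlated errors by letting $u_t$ follow a vector autoregression (VAR) with sparse transition matrices and mutually uncorrelated innovations. They filter (1) by the lag polynomial of $u_t$ and estimate a sparse and a low rank term jointly. Their error bound does not tend to zero, which they attribute to an identification problem that would take $Kp$ further restrictions to resolve. Later work on factors combined with sparse VARs obtains consistency by returning to pervasive factors and weakly correlated errors (Krampe and Margaritella, 2021; Miao et al., 2023; Barigozzi et al., 2024).

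A related line of work allows strong cross-sectional correlation but requires $u_t$ to be white noise, so that all serial dependence belongs to the factors (Peña and Box, 1987; Lam et al., 2011; Gao and Tsay, 2022). Mlikota (2026) also uses white errors to identify factors of any strength that are linear in past observations. For a first order VAR driven by a hidden autonomous VAR, Geiger et al. (2015) show that second moments generically leave at most $\binom{2p}{p}$ candidates for the transition matrix.

The proposal of Lin and Michailidis thus raises a question that does not seem to have been addressed. *If the errors form a VAR whose serial and cross-sectional correlations are unrestricted, is there still a unique way to tell the factors from the errors?* The errors may now contain pervasive shocks stronger than the factors, and the factors may be white noise.

We show that the answer is generically yes, at fixed $p$, provided that the factors and the errors are uncorrelated at all leads and lags. For errors of order $d\ge1$ and almost all transition matrices, $p\ge2K+1$ series identify the model for every factor process, even if up to $2d-1$ lags are fitted. This uniform statement fails when $p\le 2K$ or when $2d$ lags are fitted. If the factors themselves follow a generic VAR and $d$ lags are fitted, $p\ge K+1$ suffices. We also give estimators for fixed panels and for large Gaussian panels with a sparse first order VAR.

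The idea of recovering a VAR from part of its autocovariances is familiar from mixed frequency data (Anderson et al., 2012), where the usable part is known in advance. Here it depends on the unknown loadings. Our large panel estimator combines the Yule–Walker constraint of Han et al. (2015) with a sparse plus low rank decomposition, as used for latent time series by Jalali and Sanghavi (2012).

Section 2 sets up the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

*Notation.* For a stationary process $Y$, let $\Gamma_Y(h)=\mathbb E(Y_tY_{t-h}^\top)$. The operator, Frobenius and elementwise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$, and $s_K(\cdot)$ is the $K$th largest singular value. For a subspace $\mathcal V$, we write $P_{\mathcal V}$ for the orthogonal projection onto it, $Q_{\mathcal V}=I-P_{\mathcal V}$, and $\mathcal V_{\mathbb C}$ for its complexification. "Almost every" refers to Lebesgue measure.

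## 2. Problem Formulation and Estimation.

We consider model (1) with real, mean zero processes, under the following standing assumptions.

- **(A1)** $\Lambda\in\mathbb R^{p\times K}$ has rank $K\ge1$, and $f_t$ is covariance stationary with $\Gamma_f(0)\succ0$.
- **(A2)** $u_t$ is the stationary solution of $\mathcal B(L)u_t=\epsilon_t$, where $\mathcal B(z)=I-B_1z-\dots-B_dz^d$ with $d\ge1$ is invertible for $|z|\le1$, and $\epsilon_t$ is white noise with covariance $\Sigma\succ0$.
- **(A3)** $\operatorname{Cov}(f_t,u_s)=0$ for all $s,t$.

The *loading space* $\mathcal L$ is the column space of $\Lambda$. The spectral density of $f_t$ need not exist or be nonsingular, so finitely many lagged loadings can be handled by stacking.

**Definition 1.** A *rival of order $d'$* is a model $(\Lambda',f',u')$ of the same kind, with between $0$ and $K$ factors and $d'$ lags, that generates the same autocovariances $\Gamma_X$. Its leading transition matrices may vanish. The true model is *$d'$-identified* if every such rival has $\mathcal L'=\mathcal L$ and $\Gamma_{u'}=\Gamma_u$.

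Identification therefore determines $K$, $\mathcal L$, $\mathcal B$, $\Sigma$ and the autocovariances of $\Lambda f_t$. Only the usual change of basis for the factors remains.

Assumption (A3) is the one made by Stock and Watson (2005). It is stronger than the one-sided exogeneity in Lin and Michailidis (2019), and some such assumption is needed. For any $N\in\mathbb R^{K\times p}$ with $I+\Lambda N$ invertible, we have $X_t=\Lambda(f_t-Nu_t)+(I+\Lambda N)u_t$, and the last term is again a VAR($d$). This is the counterpart of their $Kp$-dimensional indeterminacy.

### 2.1 Estimation through autocovariances.

**Fixed panels.** Let $K$ and $d$ be known. Write $\theta=(\mathcal L,\mathcal B,\Sigma)$, and let $\Gamma_\theta$ be the autocovariance function of the corresponding VAR. Given estimates $\widehat\Gamma_X(h)$ and a compact set $\mathcal C$ of admissible parameters, define

$$\widehat\theta\in\arg\min_{\theta'\in\mathcal C}\sum_{|h|\le2pd}\big\|Q_{\mathcal L'}\big(\widehat\Gamma_X(h)-\Gamma_{\theta'}(h)\big)\big\|_{\rm F}^2. \tag{2}$$

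No model for the factors is fitted.

**Large panels.** For $d=1$ and $B=B_1$, the lag-adjusted form of the model is

$$X_t-BX_{t-1}=\Lambda f_t-B\Lambda f_{t-1}+\epsilon_t .$$

A factor movement leaves the echo $-B\Lambda f_{t-1}$ in the filtered series, whereas an innovation leaves none, however pervasive it is. Taking covariances with $X_{t-1}$ gives

$$M:=\Gamma_X(1)-B\Gamma_X(0)=\big(\Lambda\Gamma_f(1)-B\Lambda\Gamma_f(0)\big)\Lambda^\top. \tag{3}$$

The matrix $M$ does not involve $\Sigma$, and its rows lie in $\mathcal L$.

Let $\mathbb S(k,\beta)$ consist of the matrices with at most $k\ge1$ nonzero entries in each row and column, and with absolute row sums at most $\beta$. From a sample $x_0,\dots,x_T$, form $\widehat C_0=T^{-1}\sum_{t=1}^Tx_{t-1}x_{t-1}^\top$ and $\widehat C_1=T^{-1}\sum_{t=1}^Tx_tx_{t-1}^\top$, and solve

$$(\widehat B,\widehat M)\in\arg\min\big\{\operatorname{rank}M':\ B'\in\mathbb S(k,\beta),\ \|\widehat C_1-B'\widehat C_0-M'\|_\infty\le\lambda\big\}. \tag{4}$$

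We estimate $\mathcal L$ by the row space $\widehat{\mathcal L}$ of $\widehat M$, and $K$ by its dimension $\widehat K$.

## 3. Theoretical Properties.

Section 3.1 gives a deterministic condition for identification and shows that it holds generically. Section 3.2 establishes the limits of identification. Section 3.3 bounds the errors of (2) and (4).

### 3.1 Identification with Arbitrary Factor Dynamics.

The time-reversed process $u_{-t}$ is also a stable VAR($d$), with transition matrices $\widetilde B_1,\dots,\widetilde B_d$. For $d=1$, $\widetilde B=\Gamma_u(0)B^\top\Gamma_u(0)^{-1}$.

A *forward free path* is a sequence $(x_0,x_1,\dots)$ in $\mathbb R^p$ with $x_h=\sum_{j=1}^dB_jx_{h-j}$ for all $h\ge d$. A *backward free path* satisfies the same recursion with $\widetilde B_j$. Let $\mathcal P_+(\mathcal V)$ and $\mathcal P_-(\mathcal V)$ be the spaces of forward and backward free paths all of whose terms lie in $\mathcal V$.

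**Definition 2 (Separation).** A subspace $\mathcal V\supseteq\mathcal L$ is *separated* if the map

$$\mathcal L\times\mathcal P_+(\mathcal V)\times\mathcal P_-(\mathcal V)\to\mathbb R^p,\qquad(\ell,x,\widetilde x)\mapsto\ell+x_0+\widetilde x_0$$

is injective. Condition **(S)** holds if every $\mathcal V\supseteq\mathcal L$ of dimension at most $2K$ is separated.

For $d=1$, separation says that three spaces form a direct sum: $\mathcal L$, the largest $B$-invariant subspace of $\mathcal V$, and the largest $\widetilde B$-invariant subspace of $\mathcal V$. The condition involves neither the dynamics nor the strength of the factors.

**Theorem 1 (Identification).** *Under (S), the model is $(2d-1)$-identified for every factor process.*

No condition such as (S) is imposed on the rivals. The next result shows how mild (S) is for the true model.

**Theorem 2 (Verification of the separation condition).**

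*(a) Let $p\ge2K+1$. For every $\Lambda$ of rank $K$ and every $\Sigma\succ0$, condition (S) holds for almost every stable $(B_1,\dots,B_d)$.*

*(b) Let $d=1$, and let $B$ be any stable matrix whose eigenvalues have geometric multiplicity at most $\mu$. If $p\ge K+(K+1)\mu$, then (S) holds for almost every $(\Sigma,\Lambda)$.*

Part (a) extends the Anderson–Rubin count to errors with an arbitrary innovation covariance. In particular, $\Sigma$ may have arbitrarily large eigenvalues in the directions of $\Lambda$ itself. Part (b) applies to a prescribed $B$, which may be sparse, diagonal or singular. When its eigenvalues are distinct, the requirement is again $p\ge2K+1$.

### 3.2 Limits of Identification.

**Theorem 3 (Sharpness).** *Fix any $(\Lambda,\mathcal B,\Sigma)$.*

*(a) If $K<p\le2K$, then for some factor process there is a rival of order $d$ with loading space $\mathcal L^\perp$.*

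*(b) The model is not $2d$-identified for any factor process. For some factor process, it has a rival of order $2d$ with no factors at all.*

*(c) Fix any factor process. All rivals of order $2d-1$ with loading space $\mathcal L$ satisfy $\Gamma_{u'}=\Gamma_u$ if and only if $\mathcal P_+(\mathcal L)=\mathcal P_-(\mathcal L)=\{0\}$.*

Parts (a) and (b) show that both thresholds are exact. Part (c) settles the case of known loadings. For $d=1$, identification then fails precisely when $\mathcal L$ contains a nonzero invariant subspace of $B$ or $\widetilde B$. This always happens for white errors, so serial correlation in the errors is what makes full identification possible.

The factors constructed for part (a) imitate the dynamics of the errors. Factors with dynamics of their own can be more numerous.

**Theorem 4 (Autoregressive factors).** *Let $K\le p-1$, and let $f_t$ be a stable VAR($q$), $q\ge1$, with nonsingular innovation covariance. For almost every value of $\Lambda$ and of the parameters of the two VARs, the model is $d$-identified.*

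The rivals in Theorem 4 may still have arbitrary factor dynamics.

### 3.3 Statistical Error Bounds.

Let $\operatorname{dist}(\theta',\theta)=\|P_{\mathcal L'}-P_{\mathcal L}\|_{\rm F}+\sum_j\|B_j'-B_j\|_{\rm F}+\|\Sigma'-\Sigma\|_{\rm F}$.

**Theorem 5 (Fixed panels).** *Suppose that the true $\theta$ lies in $\mathcal C$ and satisfies (S). There is a constant $C$, depending only on the true model and on $\mathcal C$, such that every solution of (2) satisfies*

$$\operatorname{dist}(\widehat\theta,\theta)\le C\max_{|h|\le2pd}\|\widehat\Gamma_X(h)-\Gamma_X(h)\|_{\rm F}.$$

Thus $\widehat\theta$ is $\sqrt T$-consistent whenever the sample autocovariances are.

For large panels, let $p\ge8Kk^2+K$, let $M_I$ denote the rows of (3) indexed by $I$, and set

$$\kappa:=\min_{|I|\ge p-8Kk^2}s_K(M_I)/p .$$

This quantity is bounded away from zero when $\Lambda$ and $\Lambda\Gamma_f(1)-B\Lambda\Gamma_f(0)$ both have $K$ singular values of order $\sqrt p$, even after $8Kk^2$ rows are removed. It does not depend on $\Sigma$.

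**Theorem 6 (Large panels).** *Let $d=1$, $B\in\mathbb S(k,\beta)$ and $\Sigma\succeq\sigma^2I$ with $\sigma>0$. Suppose that $X_t$ is a Gaussian process, that each of its coordinates has a spectral density bounded by $\mathcal M/(2\pi)$, and that $T\ge4\log p$. Set*

$$\lambda=16(1+\beta)\mathcal M\sqrt{\frac{\log p}{T}},\qquad\tau=\frac{4k(2K+1)\lambda}{\sigma^2}.$$

*With probability at least $1-8p^{-2}$, every solution of (4) has the following properties.*

*(a) All but at most $8Kk^2$ rows of $\widehat B-B$ have $\ell_1$ norm at most $\tau$.*

*(b) If $\kappa>2\mathcal M\tau$, then $\widehat K=K$ and $\|P_{\mathcal L}Q_{\widehat{\mathcal L}}\|_{\rm op}\le2\mathcal M\tau/\kappa$.*

The norm in (b) is the sine of the largest angle between the two spaces. Only univariate spectra enter the bound. For instance, if $\beta<1$, the spectral density of each coordinate of $u_t$ is at most $\max_i\Sigma_{ii}/\{2\pi(1-\beta)^2\}$, whatever the correlations in $\Sigma$.

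**Remark 1 (Errors stronger than the factor).** Let $p$ be even, and let $v\in\{\pm1\}^p$ be orthogonal to $\mathbf 1$. Take $\Lambda=\mathbf 1$, a white factor of unit variance, $B=I/2$ and $\Sigma=I+vv^\top$. The leading eigenvector of every $\Gamma_X(h)$ is $v$. Hence, even with population moments, principal components and the method of Lam et al. (2011) return a leading direction orthogonal to the loadings. Theorem 6 applies with $\mathcal M=9$, $\sigma=1$ and $\kappa=\frac12\sqrt{1-8/p}$, and gives an error of order $\sqrt{\log p/T}$.

**Remark 2 (Dependence on $\kappa$ and $T$).** With the same $v$ and $p\ge32$, take $B=0$, $\Lambda=\mathbf 1\cos\vartheta+v\sin\vartheta$ and $\Sigma=I+ww^\top$, where $w=v\cos\vartheta-\mathbf 1\sin\vartheta$. Let $f_t$ be a Gaussian AR(1) with unit variance and coefficient $\phi\in(0,1/2]$, so that $\kappa\asymp\phi$.

Then $X_t$ is distributed as $[\mathbf 1,v]Y_t$ plus independent standard noise. Here $Y_t$ is a bivariate VAR(1) with marginal law $N(0,I)$, transition matrix $\phi\Pi$ and innovation covariance $I-\phi^2\Pi$, where $\Pi$ projects onto $(\cos\vartheta,\sin\vartheta)^\top$. By data processing and the chain rule, the Kullback–Leibler divergence between angles $\vartheta$ and $0$ is $O(T\phi^2\vartheta^2)$. Le Cam's two-point bound gives a worst-case error of order at least $\min\{1,1/(\kappa\sqrt T)\}$. So for $K=k=1$, with the other constants fixed, (b) is optimal up to a factor $\sqrt{\log p}$.

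## 4. Discussion.

A VAR for the idiosyncratic component is usually introduced to remove a nuisance. Under (A3), it also generically defines the factors, without an eigenvalue gap, sparsity or a diagonal covariance. The lag order then becomes an identifying assumption. By Theorem 3(b), doubling it lets the errors absorb some factor processes completely.

Several matters remain open. Condition (S) is sufficient, and we do not claim that it is necessary. The constant in Theorem 5 is not uniform over models. Programs (2) and (4) are nonconvex, and we give no efficient algorithm for them. Finally, the results concern parameters and second moments, not the realized factor paths.

## Appendix A. Proofs for Identification Results.

Let $g(z)=\sum_h\Gamma_u(h)z^h$ and $Y^*(z)=Y(1/z)^\top$. Then

$$g=\mathcal B^{-1}\Sigma(\mathcal B^*)^{-1},\qquad A:=g^{-1}=\mathcal B^*\Sigma^{-1}\mathcal B.$$

A Laurent polynomial has *degree at most $n$* if its powers lie in $[-n,n]$. We use the matrix Fejér–Riesz theorem (see Hannan, 1970): a real Laurent polynomial $A=A^*$ of degree at most $n$ that is positive definite on $|z|=1$ equals $\mathcal B^*\Sigma^{-1}\mathcal B$ for a unique stable VAR($n$). Applied to $A(1/z)$, it yields the time-reversed VAR.

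All series are expanded on the unit circle. A series *has columns in $\mathcal V$* if all its coefficients do, and right multiplication preserves this property.

Let $\mathcal R_\pm(\mathcal V)=\{x_0:x\in\mathcal P_\pm(\mathcal V)\}$ and $\mathcal R(\mathcal V)=\mathcal R_+(\mathcal V)+\mathcal R_-(\mathcal V)\subseteq\mathcal V$. Dropping the first term of a free path gives a free path. Hence every term of every path in $\mathcal P_\pm(\mathcal V)$ lies in $\mathcal R(\mathcal V)$.

**Lemma A.1.** *Let $\mathcal V$ be separated, and let $H=H^*$ be a real Laurent polynomial of degree at most $2d-1$. If $gHg$ has columns in $\mathcal V$, then it has columns in $\mathcal R(\mathcal V)$.*

Call a VAR *regular* if $\det A(z)$ has $2pd$ distinct nonzero roots $\zeta$, and any $p$ of the corresponding null vectors $r_\zeta$ of $A(\zeta)$ are linearly independent. The roots are then simple, so each $r_\zeta$ is unique up to scale.

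**Lemma A.2.** *Almost every stable VAR is regular. For a regular VAR:*

*(i) $\mathcal P_+(\mathcal V)_{\mathbb C}$ has the basis $(\zeta^{-h}r_\zeta)_{h\ge0}$, over roots with $|\zeta|>1$ and $r_\zeta\in\mathcal V_{\mathbb C}$. Likewise $\mathcal P_-(\mathcal V)_{\mathbb C}$ has the basis $(\zeta^hr_\zeta)_{h\ge0}$, over roots with $|\zeta|<1$ and $r_\zeta\in\mathcal V_{\mathbb C}$.*

*(ii) At each root $\zeta$, $g$ has a simple pole whose residue has column space $\mathbb Cr_\zeta$.*

Both lemmas are proved in Appendix C.

**Proof of Theorem 1.** Take a rival of order $2d-1$, and mark its quantities with primes. By (S), $\mathcal V=\mathcal L+\mathcal L'$ is separated. Write $\mathcal R=\mathcal R(\mathcal V)$. The series $D=g-g'$ has coefficients

$$D_h=\Lambda'\Gamma_{f'}(h)\Lambda'^\top-\Lambda\Gamma_f(h)\Lambda^\top,$$

so it has columns in $\mathcal V$. With $H=A'-A$, we have $D=gHg'$. Thus $gHg=DA'g$ has columns in $\mathcal V$, and hence in $\mathcal R$ by Lemma A.1. So does $D=(gHg)Ag'$.

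Since $D_0$ is symmetric, $D_0a=0$ for all $a\in\mathcal R^\perp$. Therefore

$$\Lambda\Gamma_f(0)\Lambda^\top a\in\mathcal L'\qquad\text{for all }a\in\mathcal R^\perp.$$

Separation gives $\mathcal L\cap\mathcal R=\{0\}$, so $\Lambda^\top$ maps $\mathcal R^\perp$ onto $\mathbb R^K$. As $\Gamma_f(0)$ is invertible, $\mathcal L\subseteq\mathcal L'$, and the dimensions force equality. Now $\mathcal R\subseteq\mathcal V=\mathcal L$, so $\mathcal R=\{0\}$ and $D=0$. ∎

**Proof of Theorem 2.** *Part (a).* Fix a regular VAR. Since $2K+1\le p$, for almost every $\Lambda$ the columns of $\Lambda$ together with any $K+1$ of the $r_\zeta$ are independent. If $\mathcal V\supseteq\mathcal L$ has dimension at most $2K$, then $\mathcal V_{\mathbb C}$ contains at most $K$ of the $r_\zeta$. These and the columns of $\Lambda$ are independent, so $\mathcal V$ is separated by Lemma A.2(i).

By Fubini's theorem, there is a pair $(\Sigma_0,\mathcal L_0)$ for which (S) holds for almost every $\mathcal B$. Given any $(\Sigma,\mathcal L)$, choose an orthogonal $O$ that maps $\Sigma_0^{-1/2}\mathcal L_0$ to $\Sigma^{-1/2}\mathcal L$, and put $S=\Sigma^{1/2}O\Sigma_0^{-1/2}$. The change of variables $X_t\mapsto SX_t$ preserves (S) and sends $(\Sigma_0,\mathcal L_0)$ to $(\Sigma,\mathcal L)$. It acts on the transition matrices by $B_j\mapsto SB_jS^{-1}$, which preserves null sets.

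*Part (b).* We work over $\mathbb C$. Consider the finitely many pairs $(\pi,\widetilde\pi)$ of monic divisors of the characteristic polynomial of $B$ with $\deg\pi+\deg\widetilde\pi\le K+1$. The spaces $\mathcal N=\ker\pi(B)$ and $\widetilde{\mathcal N}=\ker\widetilde\pi(B^\top)$ have total dimension at most $(K+1)\mu\le p-K$.

Choose a subspace $\mathcal N'$ of $\{w:w^\top\mathcal N=0\}$ with the same dimension as $\widetilde{\mathcal N}$, and a common complement $\mathcal W$ of $\mathcal N'$ and $\widetilde{\mathcal N}$. Take the symmetric bilinear form that makes a basis adapted to $\widetilde{\mathcal N}\oplus\mathcal W$ orthonormal. The orthogonal complement of $\widetilde{\mathcal N}$ for this form is $\mathcal W$, so it pairs $\mathcal N'$ and $\widetilde{\mathcal N}$ nondegenerately.

Nondegeneracy is the nonvanishing of a determinant. It therefore holds for the form $w^\top\Gamma y$ for almost every real symmetric $\Gamma$, and it implies $\mathcal N\cap\Gamma\widetilde{\mathcal N}=\{0\}$. The linear map $\Gamma\mapsto\Sigma=\Gamma-B\Gamma B^\top$ is invertible. Hence, with $\Gamma=\Gamma_u(0)$, all the sums $\mathcal L_{\mathbb C}+\mathcal N+\Gamma\widetilde{\mathcal N}$ are direct for almost every $(\Sigma,\Lambda)$.

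Note that $\Gamma\widetilde{\mathcal N}=\ker\widetilde\pi(\widetilde B)$. By the Cayley–Hamilton theorem, any $B$-invariant and $\widetilde B$-invariant subspaces of total dimension at most $K+1$ thus form a direct sum with $\mathcal L_{\mathbb C}$. Now let $\mathcal V\supseteq\mathcal L$ have dimension at most $2K$. If the invariant spaces $\mathcal R_\pm(\mathcal V)$ had total dimension above $K$, they would contain complex invariant subspaces of total dimension exactly $K+1$, giving $\dim\mathcal V\ge2K+1$. So their total dimension is at most $K$, and $\mathcal V$ is separated. ∎

**Proof of Theorem 3.** *Part (a).* Put $P=P_{\mathcal L}$, $Q=Q_{\mathcal L}$ and $S=2P+\frac12Q$. Then

$$g+3PgP=SgS+\tfrac34QgQ.$$

Choose $f_t$ so that $\Lambda f_t$ has autocovariance generating function $3PgP$. The right side describes the VAR($d$) process $Su_t$ plus $p-K\le K$ factors with loading space $\mathcal L^\perp$.

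*Part (b).* We use the Woodbury identity

$$(A+c\,AYY^*A)^{-1}=g-Y(c^{-1}I+Y^*AY)^{-1}Y^*. \tag{5}$$

Take $Y=\Lambda$ and $c=1$. By the Fejér–Riesz theorem, the left side is the generating function $g'\ne g$ of a stable VAR($2d$). Adding to $f_t$ an uncorrelated process with generating function $(I+\Lambda^\top A\Lambda)^{-1}$ gives a rival with errors $u'$.

For $c<0$ close to zero, $-(c^{-1}I+\Lambda^\top A\Lambda)^{-1}$ is positive definite on the circle. If $f_t$ has this generating function, then (5) is that of $X_t$, which is thus a VAR($2d$).

*Part (c).* If $\mathcal P_\pm(\mathcal L)=\{0\}$, then $\mathcal L$ is separated, and the proof of Theorem 1 applies with $\mathcal V=\mathcal L$.

Conversely, let $x\in\mathcal P_+(\mathcal L)$ be nonzero, and put $Y(z)=\sum_{h\ge0}x_hz^h$. Then $\mathcal BY$ is a polynomial of degree at most $d-1$. So $AY$ has powers in $[-d,d-1]$, and $AYY^*A$ has degree at most $2d-1$. With $c=1$, (5) gives a stable VAR($2d-1$) for which $g-g'$ is nonzero, is positive semidefinite on the circle, and has columns in $\mathcal L$. This difference can be added to the common component, as in part (b). The backward case follows by reversing time. ∎

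**Proof of Theorem 4.** For almost every parameter value, both VARs are regular, their sets of roots are disjoint, and no $r_\zeta$ lies in $\mathcal L_{\mathbb C}$. Take a rival of order $d$, and put $Q=Q_{\mathcal L'}$. With $g_f$ the generating function of $f_t$, we have the identity of rational functions

$$Qg'=Qg+Q\Lambda g_f\Lambda^\top.$$

We count poles in $\mathbb C\setminus\{0\}$. The left side has at most $2pd$. Since $K+1\le p$, at most $K$ of the $r_\zeta$ lie in $\mathcal L'_{\mathbb C}$. By Lemma A.2(ii), $Qg$ has at least $2pd-K$ poles.

If $Q\Lambda\ne0$, its kernel contains at most $K-1$ of the $2Kq$ null vectors of the factor VAR. Then $Q\Lambda g_f\Lambda^\top$ has at least $2Kq-K+1\ge K+1$ further poles, a contradiction. Hence $\mathcal L'=\mathcal L$. Lemma A.2(i) gives $\mathcal P_\pm(\mathcal L)=\{0\}$, and Theorem 3(c) completes the proof. ∎

## Appendix B. Proofs for Statistical Error Bounds.

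**Proof of Theorem 5.** Let $\psi(\theta')$ collect the matrices $Q_{\mathcal L'}(\Gamma_X(h)-\Gamma_{\theta'}(h))$ for $|h|\le2pd$. This map is smooth and vanishes at $\theta$.

*Part (i): the zero is unique.* Suppose that $\psi(\theta')=0$. For $|h|\le2pd$, the matrix $D_h=\Gamma_\theta(h)-\Gamma_{\theta'}(h)$ has columns in $\mathcal V=\mathcal L+\mathcal L'$.

Let $\chi$ be the characteristic polynomial of the $pd\times pd$ companion matrix of $\mathcal B$, and define $\chi'$ likewise. As a polynomial in the forward shift, $\chi$ annihilates $(\Gamma_\theta(h))_{h\ge0}$. So the monic scalar polynomial $\chi\chi'$, of degree $2pd$, annihilates both $(D_h)_{h\ge0}$ and $(D_{-h})_{h\ge0}=(D_h^\top)_{h\ge0}$. Hence every $D_h$ has columns in $\mathcal V$. Also, $D_0+\Lambda\Gamma_f(0)\Lambda^\top$ has columns in $\mathcal L'$. The proof of Theorem 1 uses only these two facts, so $\theta'=\theta$.

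*Part (ii): the derivative at $\theta$ is injective.* Let $(\dot\Lambda,\dot{\mathcal B},\dot\Sigma)$, with $\Lambda^\top\dot\Lambda=0$, be a tangent direction in its kernel. Differentiating $Q_{\mathcal L}\Lambda=0$ gives $\dot Q\Lambda=-\dot\Lambda$. Therefore

$$Q_{\mathcal L}\dot\Gamma_\theta(h)=-\dot\Lambda\Gamma_f(h)\Lambda^\top,\qquad|h|\le2pd. \tag{6}$$

These matrices $\dot\Gamma_\theta(h)$ have columns in $\mathcal V=\mathcal L+\operatorname{col}(\dot\Lambda)$, which is separated. Differentiating the recursion of part (i) shows that $\chi^2$ annihilates $(\dot\Gamma_\theta(h))_{h\ge0}$, so the same holds for all $h$.

Since $\dot g=-g\dot Ag$, Lemma A.1 shows that $\dot g$ has columns in $\mathcal R=\mathcal R(\mathcal V)$. By symmetry of $\dot\Gamma_\theta(0)$ and (6), $\dot\Lambda\Gamma_f(0)\Lambda^\top a=0$ for all $a\in\mathcal R^\perp$. As $\Lambda^\top\mathcal R^\perp=\mathbb R^K$, we get $\dot\Lambda=0$. Then $\mathcal V=\mathcal L$, $\mathcal R=\{0\}$ and $\dot g=0$. The Yule–Walker equations express $(\mathcal B,\Sigma)$ smoothly in terms of the autocovariances, so $\dot{\mathcal B}=0$ and $\dot\Sigma=0$.

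*Part (iii): the bound.* Part (ii) near $\theta$, and part (i) with compactness elsewhere, give $\|\psi(\theta')\|_{\rm F}\ge c\operatorname{dist}(\theta',\theta)$ on $\mathcal C$ for some $c>0$. Let $\delta^2=\sum_{|h|\le2pd}\|\widehat\Gamma_X(h)-\Gamma_X(h)\|_{\rm F}^2$. The square root of the criterion in (2) is uniformly within $\delta$ of $\|\psi\|_{\rm F}$. Hence $\|\psi(\widehat\theta)\|_{\rm F}\le2\delta$. ∎

**Proof of Theorem 6.** Write $C_h=\Gamma_X(h)$.

*Part (i): deviations.* By polarization, each entry of $\widehat C_0$ or $\widehat C_1$ equals $(\|v_+\|_2^2-\|v_-\|_2^2)/(4T)$, where $v_\pm\in\mathbb R^T$ are centered Gaussian vectors with covariance at most $4\mathcal MI$. For such a vector, Lemma 1 of Laurent and Massart (2000) gives

$$\mathbb P\Big(\big|\|v\|_2^2-\mathbb E\|v\|_2^2\big|>8\mathcal M(\sqrt{Ts}+s)\Big)\le2e^{-s}.$$

Take $s=4\log p\le T$. By a union bound, with probability at least $1-8p^{-2}$,

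$$\|\widehat C_h-C_h\|_\infty\le16\mathcal M\sqrt{\log p/T},\qquad h=0,1.$$

On this event $(B,M)$ is feasible, so $\widehat K\le K$. The errors $\Delta=\widehat B-B$ and $W=\widehat M-M$ satisfy

$$\|\Delta C_0+W\|_\infty\le2\lambda,\qquad\operatorname{rank}W\le2K. \tag{7}$$

*Part (ii): the transition matrix.* Call row $i$ bad if $\|\Delta_{i\cdot}\|_1>\tau$. Each row and column of $\Delta$ has at most $2k$ nonzero entries. So the support of a bad row meets the supports of at most $4k^2$ rows, itself included.

Suppose that more than $8Kk^2$ rows are bad. Greedy selection gives $2K+1$ of them with disjoint supports. Choose weights $c_i$ on these rows with $\sum|c_i|=1$ and $\sum c_iW_{i\cdot}=0$. The vector $\delta=\sum c_i\Delta_{i\cdot}^\top$ has at most $m=2k(2K+1)$ nonzero entries, and $\|\delta\|_1>\tau$. By (7), $\|C_0\delta\|_\infty\le2\lambda$. Since $C_0\succeq\Sigma\succeq\sigma^2I$,

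$$\sigma^2\|\delta\|_1^2/m\le\delta^\top C_0\delta\le2\lambda\|\delta\|_1.$$

Thus $\|\delta\|_1\le2m\lambda/\sigma^2=\tau$, a contradiction. This proves (a).

*Part (iii): the loading space.* Let $I$ index the rows that are not bad. We have $\|C_0\|_\infty\le\mathcal M$ and $\sigma^2\le\mathcal M$, so (7) gives $\|W_I\|_\infty\le2\lambda+\mathcal M\tau\le2\mathcal M\tau$. The rows of $M_I$ lie in $\mathcal L$, and $\widehat MQ_{\widehat{\mathcal L}}=0$. Hence

$$p\kappa\,\|P_{\mathcal L}Q_{\widehat{\mathcal L}}\|_{\rm op}\le\|M_IQ_{\widehat{\mathcal L}}\|_{\rm op}=\|W_IQ_{\widehat{\mathcal L}}\|_{\rm op}\le2p\mathcal M\tau.$$

If $\kappa>2\mathcal M\tau$, then $\|P_{\mathcal L}Q_{\widehat{\mathcal L}}\|_{\rm op}<1$. So $\mathcal L\cap\widehat{\mathcal L}^\perp=\{0\}$ and $\widehat K\ge K$. ∎

## Appendix C. Proofs of Auxiliary Lemmas.

**Proof of Lemma A.1.** Let $y$ be a vector Laurent polynomial of degree at most $n$, and put $x=gy$. By stability, $\mathcal Bx=\Sigma(\mathcal B^*)^{-1}y$ has no power above $n$. Comparing coefficients, and repeating the argument in reversed time, shows that

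$$(x_j,x_{j+1},\dots)\text{ is a forward and }(x_{-j},x_{-j-1},\dots)\text{ a backward free path, for }j=n-d+1. \tag{8}$$

Put $E=gHg$ and $G=gH=EA$. Then $G$ has columns in $\mathcal V$. Applying (8) to each column with $n=2d-1$ shows that $G_h$ has columns in $\mathcal R(\mathcal V)$ whenever $|h|\ge d$.

Let $a\perp\mathcal R(\mathcal V)$. Then $y=G^*a=Hga$ has degree at most $d-1$, and $x=gy=Ea$ has coefficients in $\mathcal V$. By (8) with $n=d-1$,

$$(x_0,x_1,\dots)\in\mathcal P_+(\mathcal V),\qquad(x_0,x_{-1},\dots)\in\mathcal P_-(\mathcal V).$$

The two paths have the same initial term, so separation forces both to vanish. Thus $Ea=0$. Since $E^*=E$, also $a^\top E=0$. ∎

**Proof of Lemma A.2.** Regularity makes sense on the complex vector space of Laurent polynomials $A=A^*$ of degree at most $d$. The irregular set is constructible by Chevalley's theorem, so it is either dense or contained in a proper algebraic subset. The regular set is open in the Euclidean topology, because simple roots and their null vectors vary continuously.

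One regular example therefore yields a nonzero polynomial that vanishes on the irregular set. Its composition with the rational map $(\mathcal B,\Sigma)\mapsto A$ is nonzero, because by the Fejér–Riesz theorem the image of that map is open among real $A$. The irregular parameters then form a null set.

For the example, let $y_n$ be a scalar autoregression with lag polynomial $\prod_{j=1}^{pd}(1-\alpha_jz)$, where the $\alpha_j\in(0,1)$ are distinct. The blocks $u_t=(y_{pt},\dots,y_{pt+p-1})^\top$ form a stable VAR($d$) with nonsingular innovation covariance. Put $v(\alpha)=(1,\alpha,\dots,\alpha^{p-1})^\top$.

The homogeneous solutions $y_n=\alpha_j^n$ give the roots $\alpha_j^{-p}$, with null vectors $v(\alpha_j)$. A scalar process has the same autocovariances in reversed time, so the solutions $y_n=\alpha_j^{-n}$ of the reversed recursion give the roots $\alpha_j^p$, with null vectors $v(1/\alpha_j)$. These $2pd$ roots are distinct, and any $p$ of the vectors form a nonsingular Vandermonde matrix.

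For (i), the $pd$ roots outside the unit circle satisfy $\mathcal B(\zeta)r_\zeta=0$, since $\mathcal B(1/\zeta)$ is invertible. The paths $(\zeta^{-h}r_\zeta)_{h\ge0}$ are eigenvectors of the shift, with distinct eigenvalues, in the $pd$-dimensional space of complex forward free paths. The shift-invariant subspace $\mathcal P_+(\mathcal V)_{\mathbb C}$ is spanned by those it contains. The backward case is the same.

For (ii), the residue is $\operatorname{adj}A(\zeta)/(\det A)'(\zeta)$. As $A(\zeta)$ has rank $p-1$, this matrix is nonzero and its columns lie in $\ker A(\zeta)$. ∎
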